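\documentclass[11pt,oneside]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\hK}{\widehat{\mathcal{K}}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\tl}{\widetilde{\ell}}
\newcommand{\bl}{\overline{\ell}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\dv}{\mathrm{div}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\title{\textsc{Steepest Descent and Gradient Flow for the Relative Entropy in Markov Chains without Detailed Balance}}
\author{Claude}
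\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\small
Karatzas, Maas and Schachermayer showed that the time-marginals of a finite Markov Chain in detailed balance form a curve of steepest descent for every $\Phi$-relative entropy. We remove detailed balance and allow countably many states, for irreducible, positive recurrent Chains with bounded rates. The geometry is built from symmetric conductances which depend on the current distribution but not on $\Phi$, and which are the usual ones under detailed balance. Their total mass is at most twice the stationary jump rate, and the factor two is optimal. In general they are non-local and discontinuous, and this cannot be avoided. For the classical relative entropy they define a transport distance, which may take infinite values on an infinite state-space. Started from a strictly positive law of finite entropy, the Chain is the unique gradient flow for this distance in the sense of de Giorgi, and the limit of the Jordan--Kinderlehrer--Otto scheme. If the initial likelihood ratio is bounded away from zero and infinity, the scheme with step $\tau$ has total variation error $O(\sqrt\tau)$ on bounded time-intervals, uniformly over all state-spaces and all such Chains with rates at most one.
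\end{abstract}

\noindent{\it Keywords and Phrases:} Non-Reversible Markov Chain; Relative Entropy; Steepest Descent; Gradient Flow; Minimizing Movements.

\noindent{\it AMS 2020 Subject Classifications:} 60J27; 49Q22; 35A15.

\section{Introduction and Summary}

We construct a transport geometry in which the time-marginals of a non-reversible \textsc{Markov} Chain descend as steeply as possible toward equilibrium. For finite Chains in detailed balance, such a geometry was found by \textsc{Maas} (2011), \textsc{Mielke} (2011) and \textsc{Chow, Huang, Li \& Zhou} (2012), as a discrete counterpart of \textsc{Jordan, Kinderlehrer \& Otto} (1998). The paper of \textsc{Karatzas, Maas \& Schachermayer} (2020), cited below as [KMS], computes the dissipation of general $\Phi$-relative entropies with no symmetry assumption. Its steepest descent and gradient flow results, Theorems 8.6 and 9.2, require detailed balance and a finite state-space. Reversible jump processes on infinite spaces are treated by \textsc{Erbar} (2014) and by \textsc{Peletier, Rossi, Savar\'e \& Tse} (2022).

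Detailed balance is necessary if the geometry is to be a $\mathcal C^1$ Riemannian metric on the whole open simplex; see \textsc{Dietert} (2015), and \textsc{Brooks \& Maas} (2024) for a general criterion. Variational descriptions of non-reversible Chains therefore usually carry an additional non-dissipative term, as in \textsc{Kaiser, Jack \& Zimmer} (2018) and \textsc{Patterson, Renger \& Sharma} (2024). Two earlier results point in another direction. \textsc{B\'arta, Chill \& Fa\v sangov\'a} (2012) show that, away from its equilibria, an ordinary differential equation with a strict \textsc{Lyapunov} function is a gradient system for some Riemannian metric; this metric is fitted to the function and need not be of transport type. Closest to our work is \textsc{Gorban} (2013), who proves that the velocity of a finite Chain at a given distribution is also the velocity of some reversible Chain with the same equilibrium. His construction yields conductances that can vanish or be arbitrarily large. To obtain a non-degenerate geometry, or to pass to infinitely many states, one needs control from both sides.

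We provide this control for every irreducible, positive recurrent Chain with bounded rates on a finite or countable set, and draw the consequences. All distributions are taken strictly positive.
\begin{itemize}
\item The reversible Chain can be chosen irreducible, with at most {\it twice} the stationary jump rate of the given one. No smaller factor will do (Theorem \ref{companion}).
\item With these conductances, the steepest descent and gradient flow theorems of [KMS] hold without detailed balance, for all $\Phi$ at once. On infinite state-spaces we assume finite \textsc{Fisher} information for the first, and finite initial entropy for the second (Theorem \ref{steep}).
\item For the classical entropy, the conductances define a transport distance. From initial data of finite entropy, the Chain is its only gradient flow, with a dimension-free stability estimate (Theorem \ref{metric}).
\item From such data, the \textsc{Jordan-Kinderlehrer-Otto} scheme converges to the Chain. For bounded initial log-likelihood the error is $O(\sqrt\tau)$, with a constant that involves neither the size of the state-space nor any curvature (Theorem \ref{jko}). We know of no earlier bound of this kind even under detailed balance.
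\end{itemize}
There is no conflict with \textsc{Dietert}'s theorem, since our metric tensor is in general only measurable. Remark \ref{forced} shows that discontinuity and non-locality are forced on any geometry of this form. We make no claim about geodesic convexity.

\smallskip\noindent
{\it Preview:} Section \ref{setting} fixes notation, and Section \ref{sec-comp} builds the conductances. Steepest descent for general $\Phi$ is established in Section \ref{sec-steep}. The transport distance is studied in Section \ref{sec-metric}, and the minimizing movement scheme in Section \ref{sec-jko}.

\section{The Setting}\label{setting}

The state-space $\cS$ is finite or countable, with at least two points. As in [KMS], the Chain has generator $\mathcal K=\Pi-\mathrm I$, where $\Pi=(\pi_{xy})$ is an irreducible, positive recurrent stochastic matrix with invariant distribution $Q=(q(x))_{x\in\cS}$. Bounded rates can always be brought to this form by a linear change of time. The stationary flow $w(x,y):=q(x)\,\pi_{xy}\,\mathbf 1_{x\neq y}$ satisfies
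\begin{equation}\label{balance}
\sum_y w(x,y)=\sum_y w(y,x)\le q(x),\qquad x\in\cS .
\end{equation}
Detailed balance means that $w$ is symmetric, and is {\it not} assumed. We write $\nabla f(x,y)=f(y)-f(x)$ and
$$
\ip{f,g}=\sum_x q(x)f(x)g(x),\qquad \|f\|_1=\sum_x q(x)|f(x)|,\qquad \cE(f,f)=\frac12\sum_{x,y}w(x,y)\,\nabla f(x,y)^2 .
$$
A sum over $\{x,y\}$ runs over unordered pairs of distinct states.

We identify a strictly positive probability vector $P$ with its likelihood ratio $\ell=p/q$, and denote by $\cL$ the set of these ratios. Thus $\|\ell-\ell'\|_1$ is twice the total variation distance. The forward \textsc{Kolmogorov} equation becomes
\begin{equation}\label{forward}
\partial\ell_t=\hK\ell_t,\qquad (\hK f)(x):=\frac1{q(x)}\sum_y w(y,x)\big(f(y)-f(x)\big).
\end{equation}
The matrix $\hK+\mathrm I$ is stochastic and leaves $Q$ invariant. Hence the semigroup $S_t:=e^{t\hK}$ contracts $\|\cdot\|_1$, preserves $\cL$ as well as constant upper and lower bounds, and satisfies $\|S_t\ell-\ell\|_1\le 2t$ on $\cL$.

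\subsection{Entropies and their Truncations}

Let $\Phi\in\mathcal C^2(0,\infty)$ satisfy $\Phi''>0$ and $\Phi(1)=0$, and put $\varphi=\Phi'$. Subtracting a multiple of $r-1$ changes none of the quantities in (\ref{HI}), so we assume $\varphi(1)=0$. With $\dv^\Phi(a|b):=\Phi(a)-\Phi(b)-(a-b)\varphi(b)$, set
\begin{equation}\label{HI}
H^\Phi(\ell):=\sum_x q(x)\Phi(\ell(x)),\qquad I^\Phi(\ell):=\sum_{x,y}w(x,y)\,\dv^\Phi\big(\ell(x)\,|\,\ell(y)\big),\qquad \Theta^\Phi(a,b):=\frac{a-b}{\varphi(a)-\varphi(b)},
\end{equation}
where $\Theta^\Phi(a,a):=1/\Phi''(a)$. These are the $\Phi$-relative entropy, the $\Phi$-\textsc{Fisher} information and the weight function of [KMS]; the first two take values in $[0,\infty]$. We drop the superscript for the classical choice $\Psi(r)=r\log r-r+1$. Then $\Theta$ is the logarithmic mean, which increases in each argument and lies between the minimum and the arithmetic mean.

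For real $N\ge1$ let $\varphi_N(r):=\varphi\big((r\vee N^{-1})\wedge N\big)$ and $\Phi_N(r):=\int_1^r\varphi_N$, and define $H_N^\Phi$, $I_N^\Phi$ by using $\Phi_N$ in (\ref{HI}). We have
\begin{equation}\label{bregman}
\dv^{\Phi_N}(a|b)=\int_b^a(a-r)\,\Phi''(r)\,\mathbf 1_{[1/N,N]}(r)\ud r .
\end{equation}
As $N\uparrow\infty$, the quantities $H_N^\Phi(\ell)$, $I_N^\Phi(\ell)$, $|\nabla\varphi_N(\ell)|$ increase to $H^\Phi(\ell)$, $I^\Phi(\ell)$, $|\nabla\varphi(\ell)|$, respectively. Since $\Phi_N$ is \textsc{Lipschitz}, the terms $\Phi_N(\ell(x))-\Phi_N(\ell(y))$ in $I_N^\Phi$ cancel by (\ref{balance}), leaving
\begin{equation}\label{IN}
I_N^\Phi(\ell)=-\ip{\varphi_N(\ell),\hK\ell}.
\end{equation}
Integrating along (\ref{forward}) and letting $N\uparrow\infty$, we recover the \textsc{de Bruijn} identity of [KMS]:
\begin{equation}\label{debruijn}
H^\Phi(S_T\ell)+\int_0^T I^\Phi(S_t\ell)\ud t=H^\Phi(\ell).
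\end{equation}

\section{A Reversible Companion for the Chain}\label{sec-comp}

Split the stationary flow as $w=w^{\rm s}+w^{\rm c}$, where $w^{\rm s}(x,y):=w(x,y)\wedge w(y,x)$.

\begin{thm}\label{companion}
{\bf The Reversible Companion:} There are conductances $w_\ell(x,y)=w_\ell(y,x)\ge0$, vanishing on the diagonal and \textsc{Borel} in $\ell\in\cL$, which equal $w$ under detailed balance and have the following properties for every $\ell\in\cL$.
\begin{enumerate}
\item[(i)] For each $x$, $\ \sum_y w_\ell(x,y)\big(\ell(y)-\ell(x)\big)=q(x)\,(\hK\ell)(x)$.
\item[(ii)] $\sum_{x,y}w_\ell(x,y)\le 2\sum_{x,y}w(x,y)$.
\item[(iii)] $\sum_{\{x,y\}}w_\ell(x,y)\,\Theta(\ell(x),\ell(y))\le1$, and $\ \sum_y w_\ell(x,y)\big(\ell(x)-\ell(y)\big)^+\le\frac32\,q(x)\ell(x)$ for each $x$.
\item[(iv)] The graph $\{w_\ell>0\}$ is connected. If $L\ge1$ bounds the length of the simple directed cycles in the graph $\{w^{\rm c}>0\}$, then for all $f:\cS\to\mathbb R$ we have
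$$
\frac1{3L^4}\,\cE(f,f)\le\sum_{\{x,y\}}w_\ell(x,y)\,\nabla f(x,y)^2\le L^2\,\cE(f,f).
$$
\end{enumerate}
No constant smaller than $2$ is possible in (ii), even for finite Chains and symmetric non-negative matrices required to satisfy only (i).
\end{thm}

\subsection{A Single Cycle}

Like \textsc{Gorban} (2013), we reduce to a cycle and delete its extreme sites one at a time. The bounds come from the way in which we reassign the flow after each deletion, and from a second step that makes the graph connected.

\begin{lem}\label{cycle}
For $n\ge2$ and $u\in(0,\infty)^{\Z_n}$ there are numbers $a_{ij}=a_{ji}\ge0$, $i\ne j$, \textsc{Borel} in $u$, such that:
\begin{enumerate}
\item[(a)] $\sum_j a_{ij}(u_j-u_i)=u_{i-1}-u_i$ for each $i$;
\item[(b)] $\sum_{\{i,j\}}a_{ij}\le n$;
\item[(c)] $\sum_{\{i,j\}}a_{ij}\Theta(u_i,u_j)\le\sum_i u_i$, and $\sum_j a_{ij}(u_i-u_j)^+\le\frac32u_i$ for each $i$;
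\item[(d)] the pairs with $a_{ij}\ge 1/(6n^2)$ form a connected graph on $\Z_n$.
\end{enumerate}
\end{lem}

\noindent{\it Proof:} When $u_i>u_j$, a {\it transfer} of size $f>0$ from $i$ to $j$ contributes the conductance $f/(u_i-u_j)$ to the pair $\{i,j\}$. Property (a) asks that each site $i$ gain the net amount $u_{i-1}-u_i$. Call $i$ a {\it donor} if this amount is negative, and a {\it receiver} if it is positive. List the sites as $z_1,\dots,z_n$ so that the values $u_{[k]}:=u_{z_k}$ are non-increasing. All choices below are made by the smallest available index, which ensures measurability.

\smallskip\noindent
{\it Step 1.} We claim, for every $n\ge1$, that the required gains are produced by transfers labelled by distinct $k\in\{1,\dots,n-1\}$, where the transfer labelled $k$ goes from a donor $d$ to a receiver $r$ and has a size $f$ with
\begin{equation}\label{transfer}
u_d\ge u_{[k]},\qquad u_r\le u_{[k+1]},\qquad 0<f\le u_{[k]}-u_r .
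\end{equation}
For $n=1$ no transfer is needed. For $n\ge2$, let $z=z_1$ have predecessor $z^-$ and successor $z^+$. Delete $z$, apply the induction hypothesis to the shorter cycle, and increase the labels by one. The only remaining site whose required gain has changed is $z^+$; in the shorter cycle it gains $u_{z^-}-u_{z^+}$.

If $u_{z^-}\ge u_{z^+}$, then $z^+$ sends nothing in the shorter cycle. We keep all transfers, and add one of size $u_z-u_{z^-}$ from $z$ to $z^+$.

If $u_{z^-}<u_{z^+}$, then in the shorter cycle $z^+$ receives nothing and sends a total of $u_{z^+}-u_{z^-}$. We let these transfers {\it start from $z$ instead}, which preserves (\ref{transfer}), and add one of size $u_z-u_{z^+}$ from $z$ to $z^+$.

The new transfer gets the label $1$, and is omitted if its size is zero. In both cases it satisfies (\ref{transfer}), the site $z$ gains $u_{z^-}-u_z$, and $z^+$ gains $u_z-u_{z^+}$. Moreover, $z$ only sends and $z^+$ only receives, so transfers still go from donors to receivers. This proves the claim.

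By (\ref{transfer}), the transfer labelled $k$ has conductance at most $1$. Its conductance times $\Theta(u_d,u_r)$ equals
$$
\frac f{\log u_d-\log u_r}\le\Theta(u_{[k]},u_r)\le\frac{u_{[k]}+u_{[k+1]}}2 .
$$
Site $i$ sends a total of $(u_i-u_{i-1})^+$. So the three sums in (b), (c) are at this stage bounded by
\begin{equation}\label{slack}
n-1,\qquad \sum_i u_i-\tfrac12u_{[1]},\qquad u_i,\qquad\text{respectively.}
\end{equation}

\noindent
{\it Step 2.} Put $\varepsilon=1/(2n^2)$ and $\delta_k=u_{[k]}-u_{[k+1]}$ for $1\le k<n$. If $\delta_k=0$, add the conductance $\varepsilon$ to $\{z_k,z_{k+1}\}$; this does not affect (a).

If $\delta_k>0$, consider $A=\{z_1,\dots,z_k\}$. The shifted set $A-1$ has the same cardinality as $A$ and differs from it, so the net loss of $A$ is $\sum_{A}u_i-\sum_{A-1}u_i\ge\delta_k$. Thus some transfer of Step 1, from $x\in A$ to $y\notin A$, has size at least $\delta_k/n$. Define
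$$
x':=\begin{cases}x,&u_x-u_{[k]}<\delta_k,\\ z_k,&\text{otherwise,}\end{cases}\qquad\quad
y':=\begin{cases}y,&u_{[k+1]}-u_y<\delta_k,\\ z_{k+1},&\text{otherwise.}\end{cases}
$$
Take the amount $\varepsilon\delta_k$ out of that transfer, and send it along $x\to x'\to y'\to y$ instead. A transfer of size $f$ loses in this way at most $(n-1)\varepsilon nf<f$ over all $k$, and (a) is preserved.

Along each non-trivial leg of the new route, $u$ drops by at least $\delta_k$. Along the middle leg it drops by less than $3\delta_k$. So each leg has conductance at most $\varepsilon$, and the middle one at least $\varepsilon/3$. The conductances added in this step total at most $3(n-1)\varepsilon\le1/2$. Together with (\ref{slack}), this gives (b) and (c).

Suppose that $z_k$ and $z_{k+1}$ lie in different components of the graph in (d), and choose such a $k$ with $\delta_k$ minimal. Then $\delta_k>0$. All gaps $\delta_i$ between $x'$ and $z_k$ in the list are smaller than $\delta_k$, so $x'$ is connected to $z_k$. Likewise $y'$ is connected to $z_{k+1}$. But $\{x',y'\}$ is an edge of the graph, a contradiction. \qed

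\subsection{The Proof of Theorem \ref{companion}}

We first recall the classical decomposition into cycles (cf.\ \textsc{Kalpazidou} (2006)). The flow $w^{\rm c}$ is non-negative, summable, and has equal row and column sums. Enumerate the simple directed cycles $\gamma$ in $\cS$, and subtract from $w^{\rm c}$ in turn the largest multiple $\alpha_\gamma\mathbf 1_\gamma$ of the indicator of the edges of $\gamma$ that leaves it non-negative. The limiting remainder is again non-negative, summable and balanced, and it vanishes on some edge of every cycle.

Suppose the remainder charges an edge $(x,y)$. None of it leaves the set of states reachable from $y$ along charged edges. By balance and summability none of it enters this set, which therefore contains $x$. This produces a charged cycle, which is impossible. Hence $w^{\rm c}=\sum_\gamma\alpha_\gamma\mathbf 1_\gamma$, and
\begin{equation}\label{budget}
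\sum_y w^{\rm s}(x,y)+\sum_{\gamma\ni x}\alpha_\gamma=\sum_y w(x,y)\le q(x).
\end{equation}

For $\gamma=(x_i)_{i\in\Z_n}$ with edges $(x_{i-1},x_i)$, apply Lemma \ref{cycle} to $u_i=\ell(x_i)$. Put $a^\gamma_\ell(x_i,x_j)=a_{ij}$, let $a_\ell^\gamma$ vanish on all other pairs, and define
$$
w_\ell:=w^{\rm s}+\sum_\gamma\alpha_\gamma\,a^\gamma_\ell .
$$
Under detailed balance $w^{\rm c}=0$, so $w_\ell=w$. By (b), the total mass of $w_\ell$ over ordered pairs is at most $\sum w^{\rm s}+2\sum w^{\rm c}$, which gives (ii). Property (iii) follows from (c) and (\ref{budget}). It implies
\begin{equation}\label{flux}
\sum_{\{x,y\}}w_\ell(x,y)\,|\nabla\ell(x,y)|\le\tfrac32,
\end{equation}
so we may sum (a) over the cycles and obtain (i).

Every edge of the Chain either has $w^{\rm s}>0$ or lies on a cycle with $\alpha_\gamma>0$, so connectedness follows from (d). If $f$ has oscillation $\omega$ on a cycle of length $n$, then (b), (d) and the \textsc{Cauchy-Schwarz} inequality give
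$$
\frac{\omega^2}{6n^3}\le\sum_{\{x,y\}}a_\ell^\gamma\,(\nabla f)^2\le n\omega^2,\qquad \frac{2\omega^2}n\le\frac12\sum_i\big(f(x_i)-f(x_{i-1})\big)^2\le\frac{n\omega^2}2 .
$$
Comparing these and summing over $\gamma$ proves (iv).

For optimality, consider the rotation $i\mapsto i+1$ on $\Z_n$, with $w(i-1,i)=1/n$ and $\sum w=1$. Fix $R>1$ and choose $\ell\in\cL$ with $\ell(0)-\ell(k)=\epsilon R^k$ for $1\le k<n$, where $\epsilon>0$ is small. If a symmetric matrix $\overline w\ge0$ satisfies (i), then for $1\le k<n$ we have
$$
\frac{\epsilon(R^k-R^{k-1})}n\le\sum_y\overline w(k,y)\big(\ell(y)-\ell(k)\big)\le\epsilon R^k\sum_{0\le y<k}\overline w(k,y).
$$
Therefore $\sum_{x,y}\overline w(x,y)\ge2(1-1/n)(1-1/R)$, which is arbitrarily close to $2$. \qed

\begin{rem}\label{forced}
{\it Non-Locality and Discontinuity are Forced.} For the rotation on $\Z_n$, $n\ge3$, let $\ell$ take one value on $\{1,\dots,k\}$ and a smaller one on its complement, $1\le k<n$. Then $\hK\ell$ vanishes except at $1$ and $k+1$. So any symmetric $\overline w\ge0$ satisfying (i) gives conductance $1/n$ to $\{1,k+1\}$, and zero to every other pair joining the two sets. Thus pairs at every distance on the cycle are needed. These $\ell$ can be taken arbitrarily close to $1$, and $\overline w(1,3)$ is $0$ for $k=1$ but $1/n$ for $k=2$. Hence no choice of conductances is continuous at equilibrium.
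\end{rem}

\section{Steepest Descent for the $\Phi$-Relative Entropy}\label{sec-steep}

\subsection{Weighted Norms}

Fix $\Phi$ and introduce the mobility $m_\ell(x,y):=w_\ell(x,y)\,\Theta^\Phi(\ell(x),\ell(y))$. A {\it field} is an antisymmetric function $V$ on $\cS\times\cS$; it is {\it summable} at $\ell$ if $\sum_{\{x,y\}}m_\ell|V|<\infty$. We write
$$
\ip{U,V}_\ell:=\sum_{\{x,y\}}m_\ell\,UV,\qquad \|V\|_\ell^2:=\ip{V,V}_\ell,\qquad (\nabla_\ell\cdot V)(x):=\frac1{q(x)}\sum_y m_\ell(x,y)V(x,y).
$$
For summable $V$ and bounded $f$, we have
\begin{equation}\label{parts}
\ip{f,\nabla_\ell\cdot V}=-\ip{\nabla f,V}_\ell,\qquad \|\nabla_\ell\cdot V\|_1\le2\sum_{\{x,y\}}m_\ell|V| .
\end{equation}
Since $m_\ell\nabla\varphi(\ell)=w_\ell\nabla\ell$, the field $\nabla\varphi(\ell)$ is summable by (\ref{flux}). Theorem \ref{companion}(i), together with (\ref{IN}), (\ref{parts}) and monotone convergence, now gives
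\begin{equation}\label{key}
\hK\ell=\nabla_\ell\cdot\nabla\varphi(\ell),\qquad \|\nabla\varphi_N(\ell)\|_\ell^2\le\ip{\nabla\varphi_N(\ell),\nabla\varphi(\ell)}_\ell=I_N^\Phi(\ell),\qquad \|\nabla\varphi(\ell)\|_\ell^2=I^\Phi(\ell).
\end{equation}

We say that $V$ {\it drives} the velocity $v$ at $\ell$ if $V$ is summable, $\|V\|_\ell<\infty$, and $v+\nabla_\ell\cdot V=0$. On the space $\cT_\ell$ of such velocities, set
\begin{equation}\label{norm}
\|v\|_{-1,\ell}:=\inf\big\{\|V\|_\ell:\ V\text{ drives }v\text{ at }\ell\big\}.
\end{equation}
This is a norm. Indeed, $\Theta^\Phi(\ell(x),r)\le C_x(1+|r-\ell(x)|)$ for all $r>0$, so $\sum_y m_\ell(x,y)$ is finite by Theorem \ref{companion}(ii) and (\ref{flux}); and $q(x)^2v(x)^2\le\|V\|_\ell^2\sum_y m_\ell(x,y)$. By connectedness, $\cT_\ell$ contains every finitely supported $v$ with $\ip{1,v}=0$. For a finite Chain in detailed balance, (\ref{norm}) is the weighted norm $\mathbb H^{-1}_\Theta(\cS,\ell Q)$ of [KMS], by their Proposition 8.3.

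\begin{defn}
An {\it admissible pair} on $[0,T]$ consists of a curve $(\tl_t)$ in $\cL$ and fields $(V_t)$, \textsc{Borel} in $t$, with
$$
\int_0^T\Big(\|V_t\|^2_{\tl_t}+\sum_{\{x,y\}}m_{\tl_t}|V_t|\Big)\ud t<\infty,\qquad \tl_t=\tl_0-\int_0^t\nabla_{\tl_s}\cdot V_s\ud s .
$$
Its {\it action} is $\int_0^T\|V_t\|_{\tl_t}^2\ud t$.
\end{defn}

Along such a pair we omit the subscript $\tl_t$ from norms and inner products. Applying the chain rule to each coordinate and using (\ref{parts}), we obtain
\begin{equation}\label{chain}
H_N^\Phi(\tl_t)-H_N^\Phi(\tl_0)=\int_0^t\ip{\nabla\varphi_N(\tl_s),V_s}\ud s ;
\end{equation}
the boundedness of $\varphi_N$ justifies the interchange of sum and integral.

\subsection{The Steepest Descent and Gradient Flow Properties}

\begin{thm}\label{steep}
{\bf Steepest Descent without Detailed Balance:} Let the Chain and the function $\Phi$ be as in Section \ref{setting}.

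\smallskip\noindent
(i) Let $\ell\in\cL$ satisfy $0<I^\Phi(\ell)<\infty$. Then $\|\hK\ell\|_{-1,\ell}^2=I^\Phi(\ell)$. For every $v\in\cT_\ell$ the derivative $DH^\Phi(\ell)[v]:=\lim_{N\to\infty}\ip{\varphi_N(\ell),v}$ exists, and
\begin{equation}\label{descent}
DH^\Phi(\ell)[v]\ \ge\ -\sqrt{I^\Phi(\ell)}\ \|v\|_{-1,\ell},
\end{equation}
with equality exactly when $v$ is a non-negative multiple of $\hK\ell$.

\smallskip\noindent
(ii) Every admissible pair on $[0,T]$ with $H^\Phi(\tl_0)<\infty$ satisfies
\begin{equation}\label{edi}
H^\Phi(\tl_T)-H^\Phi(\tl_0)+\frac12\int_0^T\big(\|V_t\|^2+I^\Phi(\tl_t)\big)\ud t=\frac12\int_0^T\|V_t+\nabla\varphi(\tl_t)\|^2\ud t\ \ge0 .
\end{equation}
If this quantity vanishes, then $\tl_t=S_t\tl_0$ on $[0,T]$. Conversely, that curve forms an admissible pair with $V_t=-\nabla\varphi(\tl_t)$, for which it vanishes.
\end{thm}

\noindent{\it Proof:} (i) If $V$ drives $v$, then $\ip{\varphi_N(\ell),v}=\ip{\nabla\varphi_N(\ell),V}_\ell$ tends to $\ip{\nabla\varphi(\ell),V}_\ell$ by dominated convergence. So (\ref{descent}) follows from (\ref{key}) and \textsc{Cauchy-Schwarz}. The field $-\nabla\varphi(\ell)$ drives $\hK\ell$. Hence $DH^\Phi(\ell)[\hK\ell]=-I^\Phi(\ell)$ and $\|\hK\ell\|_{-1,\ell}^2\le I^\Phi(\ell)$, and (\ref{descent}) turns the latter into an equality.

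Suppose that $v\ne0$ gives equality in (\ref{descent}), and scale it so that $\|v\|^2_{-1,\ell}=I^\Phi(\ell)$. For a minimizing sequence $(V_k)$ in (\ref{norm}),
$$
\|v-\hK\ell\|_{-1,\ell}^2\le\|V_k+\nabla\varphi(\ell)\|_\ell^2=\|V_k\|_\ell^2-I^\Phi(\ell)\longrightarrow0 .
$$

(ii) If $\int_0^T I^\Phi(\tl_t)\ud t=\infty$, both sides of (\ref{edi}) are infinite. Otherwise, let $N\uparrow\infty$ in (\ref{chain}), by monotone convergence on the left and dominated convergence on the right, and complete the square using (\ref{key}). If the right-hand side of (\ref{edi}) vanishes, then $\partial\tl_t=\hK\tl_t$ for a.e.\ $t$; as $\hK$ is bounded on $\mathbb L^1(Q)$, this gives $\tl_t=S_t\tl_0$. The converse follows from (\ref{debruijn}), (\ref{flux}) and (\ref{key}). \qed

\begin{rem}
{\it Finite State-Spaces.} Here $\cT_\ell$ is the full tangent space, $DH^\Phi$ is the ordinary derivative, and the hypothesis in (i) means $\ell\not\equiv1$. Along a smooth curve leaving $\ell$ with velocity $v\neq0$, the change of entropy per unit of distance, measured in the norm $\|\cdot\|_{-1,\ell}$, tends to $DH^\Phi(\ell)[v]/\|v\|_{-1,\ell}$. Thus (i) is Theorem 8.6 of [KMS] with detailed balance removed. It also gives $2DH^\Phi(\ell)[v]+\|v\|^2_{-1,\ell}\ge-I^\Phi(\ell)$, with equality only for $v=\hK\ell$, which is the inequality of their Theorem 9.2.

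For any symmetric conductances in place of $w_\ell$, the gradient flow identity $\hK\ell=\nabla_\ell\cdot\nabla\varphi(\ell)$ is equivalent to Theorem \ref{companion}(i). So the optimality of the factor $2$, and Remark \ref{forced}, apply to every geometry of this form.
\end{rem}

\section{Gradient Flow in a Transport Distance}\label{sec-metric}

From now on $\Phi=\Psi$ and $\varphi=\log$. Theorem \ref{companion}(iii) says that $\sum_{\{x,y\}}m_\ell\le1$. Hence every field of finite norm is summable, and
\begin{equation}\label{tv}
\|\nabla_\ell\cdot V\|_1\le2\|V\|_\ell .
\end{equation}
Let $\cW^2(\ell,\ell')$ be the infimum of the action over admissible pairs on $[0,1]$ that join $\ell$ to $\ell'$. The same infimum on $[0,\tau]$ equals $\cW^2(\ell,\ell')/\tau$. Reversal, concatenation and reparametrization of curves show that $\cW$ is symmetric, obeys the triangle inequality, and satisfies $\cW(\tl_s,\tl_t)\le\int_s^t\|V_r\|\ud r$ along admissible pairs. By (\ref{tv}),
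$$
\|\ell-\ell'\|_1\le2\,\cW(\ell,\ell'),
$$
so $\cW$ is a distance with values in $[0,\infty]$.

It is finite whenever $\ell$ and $\ell'$ differ at finitely many states. Indeed, Lemma \ref{cycle}(d) provides a finite set $F$ containing these states, and $c>0$, such that the pairs in $F$ with conductance at least $c$ connect $F$ at every point of $\cL$. Driving the straight segment along a spanning tree of such pairs gives
$$
\cW(\ell,\ell')\le C_F\,\|\ell-\ell'\|_1\,\big(\min\nolimits_F(\ell\wedge\ell')\big)^{-1/2}.
$$
For finite $\cS$, therefore, $\cW$ is a finite distance that induces the usual topology on $\cL$. If detailed balance holds as well, it is the Riemannian distance of \textsc{Maas} (2011) and [KMS].

We say that a curve $(\bl_t)_{0\le t\le T}$ in $\cL$ has {\it finite energy} if $\cW(\bl_s,\bl_t)\le\int_s^t g$ for some $g\in\mathbb L^2(0,T)$ and all $s\le t$. The smallest such $g$ is the metric speed $|\bl'_t|$; see Theorem 1.1.2 in \textsc{Ambrosio, Gigli \& Savar\'e} (2008).

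\begin{thm}\label{metric}
{\bf The Chain as a Metric Gradient Flow:}

\smallskip\noindent
(i) Let $\ell\in\cL$ satisfy $1/N\le\ell\le N$ and $\ell\not\equiv1$. For every $\ell'\in\cL$ at finite distance from $\ell$,
\begin{equation}\label{slope}
H(\ell)-H(\ell')\le\cW(\ell,\ell')\sqrt{I(\ell)+4N^2\,\cW(\ell,\ell')}\,;\qquad\text{and}\qquad \lim_{h\downarrow0}\frac{H(\ell)-H(S_h\ell)}{\cW(\ell,S_h\ell)}=\sqrt{I(\ell)} .
\end{equation}
Thus no curve leaving $\ell$ loses entropy faster, per unit of $\cW$-distance, than the Chain.

\smallskip\noindent
(ii) For every curve of finite energy with $H(\bl_0)<\infty$,
\begin{equation}\label{deficit}
\cD:=H(\bl_T)-H(\bl_0)+\frac12\int_0^T\big(|\bl'_t|^2+I(\bl_t)\big)\ud t\ \ge\ \frac1{49(1+T)}\,\sup_{0\le t\le T}\|\bl_t-S_t\bl_0\|_1^2 .
\end{equation}
The curve $t\mapsto S_t\bl_0$ has finite energy and $\cD=0$, and is the only such curve starting at $\bl_0$.
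\end{thm}

The conductances are discontinuous, and on an infinite state-space so are $H$ and $I$. We deal with both difficulties through two lemmas, which never compare the conductances at different points of $\cL$.

\subsection{A Comparison Estimate}

For $M\ge1$, restrict the \textsc{Legendre} representation of the \textsc{Fisher} information by setting
$$
J_M(\ell):=\sum_{x,y}w(x,y)\max_{|s|\le2\log M}\big[s\,\ell(x)-(e^s-1)\,\ell(y)\big].
$$

\begin{lem}\label{minorant}
On $\cL$ we have $I_M\le J_M\le I$ and $|J_M(\ell)-J_M(\ell')|\le2M^2\|\ell-\ell'\|_1$.
\end{lem}

\noindent{\it Proof:} The maximum of $sa-(e^s-1)b$ over all real $s$ is $\dv^\Psi(a|b)$, so $J_M\le I$. The substitution $r=be^s$ in (\ref{bregman}) gives
$$
\dv^{\Psi_M}(a|b)=\int_0^{\log(a/b)}(a-be^s)\,\mathbf 1_{[1/M,M]}(be^s)\ud s .
$$
The function $|a-be^s|$ decreases as $s$ moves from $0$ to $\log(a/b)$, and the indicator retains an interval of length at most $2\log M$. So the integral is at most $\int_0^{s_*}(a-be^s)\ud s=s_*a-(e^{s_*}-1)b$, where $s_*$ is the point of $[-2\log M,2\log M]$ nearest to $\log(a/b)$. This proves $I_M\le J_M$. By (\ref{balance}), the \textsc{Lipschitz} constant of $J_M$ is at most $2\log M+M^2\le2M^2$. \qed

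\medskip
Write $R_N(\ell):=\sum_x q(x)(\Psi-\Psi_N)(\ell(x))\ge0$, so that $H=H_N+R_N$. This remainder vanishes if $1/N\le\ell\le N$, and tends to zero as $N\to\infty$ if $H(\ell)<\infty$.

\begin{lem}\label{comparison}
Let $N\ge1$ and $M=8N$, and let $T$ be an integer multiple of $\tau>0$. Consider an admissible pair on $[0,T]$, with length $\Lambda:=\int_0^T\|\partial\tl_t\|_1\ud t$. Suppose that, for some $\eta\ge6\tau\Lambda$,
\begin{equation}\label{hyp}
H(\tl_t)+\frac12\int_0^t\big(\|V_s\|^2+J_M(\tl_s)\big)\ud s\le H_N(\tl_0)+\eta\qquad\text{for }t=0,\tau,\dots,T .
\end{equation}
Then $\ \sup_{0\le t\le T}\|\tl_t-S_t\tl_0\|_1^2\le49(1+T)\,\eta$.
\end{lem}

\noindent{\it Proof:} Put $\Delta:=I_M-I_N\ge0$. By (\ref{key}) and Lemma \ref{minorant}, $\|\nabla\varphi_N(\ell)\|_\ell^2\le J_M(\ell)-\Delta(\ell)$. Completing the square in (\ref{chain}) and using (\ref{hyp}), we find
\begin{equation}\label{coercive}
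R_N(\tl_t)+\frac12\int_0^t\Big(\|V_s+\nabla\varphi_N(\tl_s)\|^2+\Delta(\tl_s)\Big)\ud s\le\eta\qquad\text{for }t=0,\tau,\dots,T .
\end{equation}

Next we estimate the flux neglected by the truncation. Let $G(\ell):=\sum_x q(x)\,\mathrm{dist}\big(\ell(x),[\frac1{2N},2N]\big)$. We claim that, for all $\ell\in\cL$,
\begin{equation}\label{tail}
\sum_{\{x,y\}}m_\ell\,\big|\nabla(\varphi-\varphi_N)(\ell)\big|\le\sqrt{\Delta(\ell)}+\frac{\Delta(\ell)}{\log2}+3\,G(\ell).
\end{equation}
Each summand is at most $w_\ell|\nabla\ell|$. The function $\chi:=\varphi_M-\varphi_N$ satisfies $0\le\chi'\le\varphi'$ a.e., so (\ref{key}) gives
$$
\Delta(\ell)=\sum_{\{x,y\}}w_\ell\,|\nabla\ell|\,|\nabla\chi(\ell)|\ge\|\nabla\chi(\ell)\|_\ell^2 .
$$
We sort the pairs according to their two values of $\ell$.
\begin{itemize}
\item If both values lie in $[1/M,M]$, then $\nabla(\varphi-\varphi_N)(\ell)=\nabla\chi(\ell)$. Since $\sum m_\ell\le1$, these pairs contribute at most $\sqrt{\Delta(\ell)}$.
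\item If the smaller value is below $1/M$ and the larger is at least $2/M$, then $|\nabla\chi(\ell)|\ge\log2$. These pairs contribute at most $\Delta(\ell)/\log2$.
\item For all other pairs, the larger value lies outside $[\frac1{4N},4N]$. Every $r$ outside this interval satisfies $r\le2\,\mathrm{dist}(r,[\frac1{2N},2N])$. By the second bound in Theorem \ref{companion}(iii), these pairs contribute at most $3G(\ell)$.
\end{itemize}
This proves (\ref{tail}).

Outside $[\frac1{2N},2N]$ we have $|\varphi-\varphi_N|\ge\log2$, whence $G\le R_N/\log2$. Also, $G$ is $1$-\textsc{Lipschitz} for $\|\cdot\|_1$. Comparing each time with the preceding grid point and using (\ref{coercive}), we obtain
\begin{equation}\label{Gint}
\int_0^T G(\tl_t)\ud t\le\frac{T\eta}{\log2}+\tau\Lambda .
\end{equation}

Now $\partial\tl_t-\hK\tl_t=-\nabla_{\tl_t}\cdot\big(V_t+\nabla\varphi(\tl_t)\big)$ by (\ref{key}). We apply \textsc{Duhamel}'s formula and the contractivity of $S_t$, then (\ref{parts}), (\ref{tv}), (\ref{tail}), and finally (\ref{coercive}), (\ref{Gint}):
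\begin{align*}
\sup_{t\le T}\|\tl_t-S_t\tl_0\|_1&\le2\int_0^T\Big(\|V_t+\nabla\varphi_N(\tl_t)\|+\sqrt{\Delta(\tl_t)}+\frac{\Delta(\tl_t)}{\log2}+3G(\tl_t)\Big)\ud t\\
&\le4\sqrt{T\eta}+6\eta+9T\eta+6\tau\Lambda\ \le\ 4\sqrt\zeta+9\zeta,\qquad\zeta:=(1+T)\eta .
\end{align*}
If $\zeta\le1/9$, this is at most $7\sqrt\zeta$. If $\zeta>1/9$, the left-hand side is at most $2<7\sqrt\zeta$. \qed

\subsection{The Proof of Theorem \ref{metric}}

(i) Join $\ell$ to $\ell'$ by an admissible pair on $[0,1]$ with action $d^2$. Then $\|\tl_t-\ell\|_1\le2d$, so (\ref{key}) and Lemma \ref{minorant} give $\|\nabla\varphi_N(\tl_t)\|^2\le J_N(\tl_t)\le I(\ell)+4N^2d$. By (\ref{chain}),
$$
H(\ell)-H(\ell')\le H_N(\ell)-H_N(\ell')\le d\,\sqrt{I(\ell)+4N^2d}\,,
$$
and we let $d\downarrow\cW(\ell,\ell')$.

The curve $S_t\ell$ stays between $1/N$ and $N$, where $I=I_N=J_N$ is continuous; and $I(\ell)>0$ by irreducibility. From (\ref{debruijn}) and Theorem \ref{steep}(ii) we get
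$$
H(\ell)-H(S_h\ell)=\int_0^h I(S_t\ell)\ud t,\qquad 0<\cW^2(\ell,S_h\ell)\le h\int_0^h I(S_t\ell)\ud t .
$$
So the lower limit of the ratio in (\ref{slope}) is at least $\sqrt{I(\ell)}$. The inequality just proved bounds the upper limit by the same number.

\smallskip
(ii) Let $\tau=T/K$ with $K\in\mathbb N$. Join consecutive points $\bl_{k\tau}$ by nearly optimal admissible pairs. This gives an admissible pair $(\tl,V)$ on $[0,T]$ which agrees with $\bl$ at the grid times $t$, and satisfies there
$$
\int_0^t\|V_s\|^2\ud s\le\int_0^t|\bl'_s|^2\ud s+\tau .
$$
By (\ref{tv}), as $K\to\infty$ its length $\Lambda$ stays bounded and $\sup_t\|\tl_t-\bl_t\|_1=O(\sqrt\tau)$. From (\ref{chain}), (\ref{key}) and Lemma \ref{minorant},
$$
H_N(\bl_0)\le H(\bl_T)+\frac12\int_0^T\big(\|V_t\|^2+J_N(\tl_t)\big)\ud t\le H(\bl_T)+\frac12\int_0^T\big(|\bl'_t|^2+I(\bl_t)\big)\ud t+O(\sqrt\tau).
$$
Letting $K\to\infty$ and then $N\to\infty$ shows that $\cD\ge0$.

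We may assume $\cD<\infty$. The last display did not use the finiteness of $H(\bl_0)$, so the same argument applies on any interval $[t,T]$. It yields
$$
H(\bl_t)+\frac12\int_0^t\big(|\bl'_s|^2+I(\bl_s)\big)\ud s\le H(\bl_0)+\cD,\qquad0\le t\le T .
$$
By Lemma \ref{minorant}, the pair $(\tl,V)$ therefore satisfies the hypotheses of Lemma \ref{comparison} with $\eta=\cD+R_N(\bl_0)+C\sqrt\tau$, where $C$ does not depend on $K$. We apply that lemma, let $K\to\infty$ and then $N\to\infty$, and obtain (\ref{deficit}).

Finally, by Theorem \ref{steep}(ii) the curve $\bl_t=S_t\bl_0$ has finite energy, with $|\bl'_t|^2\le I(\bl_t)$ a.e. So (\ref{debruijn}) gives $\cD\le0$ for this curve, hence $\cD=0$. Uniqueness follows from (\ref{deficit}). \qed

\begin{rem}
{\it The HWI Inequality.} Let $\ell$ be as in Theorem \ref{metric}(i), and suppose that $H$ is $\kappa$-convex along some constant-speed $\cW$-geodesic from $\ell$ to $\ell'$. Applying (\ref{slope}) to points of this geodesic that approach $\ell$, we get, as in Theorem 9.6 of [KMS],
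$$
H(\ell)-H(\ell')\le\sqrt{I(\ell)}\ \cW(\ell,\ell')-\frac\kappa2\,\cW^2(\ell,\ell').
$$
We do not know when such convexity holds in the absence of detailed balance.
\end{rem}

\section{The Minimizing Movement Scheme}\label{sec-jko}

We turn to the scheme of \textsc{Jordan, Kinderlehrer \& Otto} (1998). For reversible jump processes, a convergence result for minimizing movements is proved by compactness in Section 7 of \textsc{Peletier, Rossi, Savar\'e \& Tse} (2022). The error estimates in Chapter 4 of \textsc{Ambrosio, Gigli \& Savar\'e} (2008) rest on convexity assumptions. Lemma \ref{comparison} allows us to do without reversibility, compactness and convexity.

Fix $0<\tau\le1$ and $\ell^0\in\cL$ with $H(\ell^0)<\infty$. Choose successively $\ell^{k+1}\in\cL$ so that
\begin{equation}\label{scheme}
H(\ell^{k+1})+\frac{\cW^2(\ell^k,\ell^{k+1})}{2\tau}\ <\ \tau^2+\inf_{\ell\in\cL}\Big\{H(\ell)+\frac{\cW^2(\ell^k,\ell)}{2\tau}\Big\}.
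\end{equation}
The infimum lies in $[0,H(\ell^k)]$, so such sequences always exist. Exact minimizers qualify whenever they exist.

\begin{thm}\label{jko}
{\bf Dimension-Free Convergence of the Scheme:} For every Chain as in Section \ref{setting}, every sequence satisfying (\ref{scheme}), and all $T>0$, $N\ge1$, we have
\begin{equation}\label{error}
\max_{k\tau\le T}\|\ell^k-S_{k\tau}\ell^0\|_1^2\ \le\ 49(1+T)\Big(R_N(\ell^0)+257\,N^2\big(T+H(\ell^0)\big)\,\tau\Big).
\end{equation}
In particular, the left-hand side tends to zero as $\tau\downarrow0$. If $1/N\le\ell^0\le N$, then
$$
\max_{k\tau\le T}\|\ell^k-S_{k\tau}\ell^0\|_1\le113\,N\sqrt{(1+T)(T+\log N)\,\tau}\,.
$$
\end{thm}

\noindent{\it Proof:} The right-hand side of (\ref{error}) increases with $T$, so we may assume that $T$ is a multiple of $\tau$. Put $M=8N$. We test the infimum in (\ref{scheme}) with $\ell=S_\tau\ell^k$. By Theorem \ref{steep}(ii) and (\ref{debruijn}), it is at most
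$$
H(S_\tau\ell^k)+\frac12\int_0^\tau I(S_s\ell^k)\ud s=H(\ell^k)-\frac12\int_0^\tau I(S_s\ell^k)\ud s .
$$
Since (\ref{scheme}) is strict, we can join $\ell^k$ to $\ell^{k+1}$ by an admissible pair $(\tl,V)$ on $[k\tau,(k+1)\tau]$ with
\begin{equation}\label{onestep}
H(\ell^{k+1})+\frac12\int_{k\tau}^{(k+1)\tau}\|V_t\|^2\ud t+\frac12\int_0^\tau I(S_s\ell^k)\ud s\le H(\ell^k)+\tau^2 .
\end{equation}
Concatenate these pairs. Let $\Lambda_k$ be the $\|\cdot\|_1$-length of the $k$-th piece, and $\Lambda$ the total length on $[0,T]$. Summing (\ref{onestep}) gives $\int_0^T\|V_t\|^2\ud t\le2H(\ell^0)+2T\tau$. Hence, by (\ref{tv}),
$$
\Lambda\le2\int_0^T\|V_t\|\ud t\le T+\int_0^T\|V_t\|^2\ud t\le3T+2H(\ell^0).
$$

For $0\le s\le\tau$ we have $\|S_s\ell^k-\tl_{k\tau+s}\|_1\le2s+\Lambda_k$, so Lemma \ref{minorant} yields
$$
\frac12\int_0^\tau I(S_s\ell^k)\ud s\ge\frac12\int_{k\tau}^{(k+1)\tau}J_M(\tl_t)\ud t-M^2\tau(\tau+\Lambda_k).
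$$
We insert this in (\ref{onestep}) and sum over $k$. At every grid time $t\le T$, the left-hand side of (\ref{hyp}) is then at most
$$
H(\ell^0)+T\tau+64N^2\tau(T+\Lambda)\ \le\ H_N(\ell^0)+\eta,\qquad\eta:=R_N(\ell^0)+257\,N^2\big(T+H(\ell^0)\big)\tau .
$$
Also $6\tau\Lambda\le\eta$. Lemma \ref{comparison} now gives (\ref{error}).

Convergence follows by letting $\tau\downarrow0$ and then $N\to\infty$. If $1/N\le\ell^0\le N$, then $R_N(\ell^0)=0$ and $H(\ell^0)\le\log N$; since $49\cdot257\le113^2$, the last assertion follows. \qed

\begin{rem}
We do not claim that the order $\sqrt\tau$ is optimal. Nor is the geometry canonical: it depends on the decomposition into cycles and on the choices in Lemma \ref{cycle}. The constants in Theorems \ref{metric} and \ref{jko} are the same for all these choices.
\end{rem}

\section*{Bibliography}
\begingroup\setlength{\parindent}{0pt}\setlength{\parskip}{5pt}

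\textsc{Ambrosio, L., Gigli, N. \& Savar\'e, G.} (2008) {\it Gradient Flows in Metric Spaces and in the Space of Probability Measures.} Second Edition. Birkh\"auser, Basel.

\textsc{B\'arta, T., Chill, R. \& Fa\v sangov\'a, E.} (2012) Every ordinary differential equation with a strict Lyapunov function is a gradient system. {\it Monatshefte f\"ur Mathematik} {\bf 166}, 57--72.

\textsc{Brooks, M. \& Maas, J.} (2024) Characterisation of gradient flows for a given functional. {\it Calculus of Variations and Partial Differential Equations} {\bf 63}. arXiv:2209.11149.

\textsc{Chow, S.-N., Huang, W., Li, Y. \& Zhou, H.} (2012) Fokker--Planck equations for a free energy functional or Markov process on a graph. {\it Archive for Rational Mechanics and Analysis} {\bf 203}, 969--1008.

\textsc{Dietert, H.} (2015) Characterisation of gradient flows on finite state Markov chains. {\it Electronic Communications in Probability} {\bf 20}, no.\ 29, 1--8.

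\textsc{Erbar, M.} (2014) Gradient flows of the entropy for jump processes. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques} {\bf 50}, 920--945.

\textsc{Gorban, A.N.} (2013) Local equivalence of reversible and general Markov kinetics. {\it Physica A} {\bf 392}, 1111--1121. arXiv:1205.2052.

\textsc{Jordan, R., Kinderlehrer, D. \& Otto, F.} (1998) The variational formulation of the Fokker--Planck equation. {\it SIAM Journal on Mathematical Analysis} {\bf 29}, 1--17.

\textsc{Kaiser, M., Jack, R.L. \& Zimmer, J.} (2018) Canonical structure and orthogonality of forces and currents in irreversible Markov chains. {\it Journal of Statistical Physics} {\bf 170}, 1019--1050.

\textsc{Kalpazidou, S.L.} (2006) {\it Cycle Representations of Markov Processes.} Second Edition. Springer, New York.

\textsc{Karatzas, I., Maas, J. \& Schachermayer, W.} (2020) Trajectorial dissipation and gradient flow for the relative entropy in Markov chains. arXiv:2005.14177.

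\textsc{Maas, J.} (2011) Gradient flows of the entropy for finite Markov chains. {\it Journal of Functional Analysis} {\bf 261}, 2250--2292.

\textsc{Mielke, A.} (2011) A gradient structure for reaction-diffusion systems and for energy-drift-diffusion systems. {\it Nonlinearity} {\bf 24}, 1329--1346.

\textsc{Patterson, R.I.A., Renger, D.R.M. \& Sharma, U.} (2024) Variational structures beyond gradient flows: a macroscopic fluctuation-theory perspective. {\it Journal of Statistical Physics} {\bf 191}. arXiv:2103.14384.

\textsc{Peletier, M.A., Rossi, R., Savar\'e, G. \& Tse, O.} (2022) Jump processes as generalized gradient flows. {\it Calculus of Variations and Partial Differential Equations} {\bf 61}. arXiv:2006.10624.

\endgroup
\end{document}
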